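\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newcommand{\s}{\boldsymbol{s}}
\newcommand{\sk}{\boldsymbol{s}^{(k)}}
\newcommand{\skp}{\boldsymbol{s}^{(k+1)}}
\newcommand{\fk}{\boldsymbol{f}^{(k)}}
\newcommand{\gk}{\boldsymbol{g}^{(k)}}
\newcommand{\gkp}{\boldsymbol{g}^{(k+1)}}
\newcommand{\nk}{\boldsymbol{\zeta}^{(k)}}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bl}{\bar{\lambda}}

\begin{document}

\title{A Martingale-Free Convergence Analysis of Opto-Electronic Oscillator based Coherent Ising Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pramanik, Chatterjee and Oza showed that a linearised opto-electronic coherent Ising machine, run with decreasing step-sizes under a Polyak--{\L}ojasiewicz inequality, converges almost surely to the optimal value of its relaxed objective. Their proof invokes the supermartingale convergence theorem. We give a short, self-contained proof that uses no martingale theory. If $r_k$ is the norm of the gradient at iteration $k$, then Taylor's theorem shows that the increments of $r_k-\sin r_k$ have summable absolute means, so the sequence converges because a series converges absolutely. No bound on the gradient is needed for this. The accompanying estimates for constant step-sizes follow from one telescoping sum, with error floors half as large as the original ones.
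\end{abstract}

\section{Introduction}\label{sec:intro}

Coherent Ising machines (CIMs) are analog devices that search for low-energy states of an Ising Hamiltonian. A particularly compact design, due to B\"ohm, Verschaffelt and Van der Sande~\cite{bohm}, is built on opto-electronic oscillators (OEOs). Pramanik, Chatterjee and Oza~\cite{pco} observed that its linearisation is noisy gradient-descent on a quadratic function. Their main theorem says that, under the Polyak--{\L}ojasiewicz (PL) inequality~\cite{kns} and with suitably decreasing step-sizes, the objective value tends to its optimum with probability one.

Convergence in mean is easy in this setting. The difficulty is to exclude infinitely many rare excursions along a single run, and the existing proofs may be sorted into three types by how they do so. (a) The proof in~\cite{pco} applies the supermartingale convergence theorem of Robbins and Siegmund~\cite{rs}, which rests on Doob's convergence theorem. This is also the standard route to sharper results under PL-type conditions~\cite{weissmann}. (b) Bertsekas and Tsitsiklis~\cite{bt} treat general smooth objectives. The shorter arguments of Orabona~\cite{orabona} and of Li and Milzarek~\cite{lm} control the accumulated noise by martingale convergence, and then analyse the excursions of each path. (c) The most economical argument known to us is that of Neri, Pischke and Powell~\cite[Thms.~2.8 and 3.4]{npp}. It adds the tail of the error series to the process to obtain a non-negative supermartingale, and applies Ville's maximal inequality. Each type thus imports a theorem about martingales for the difficult step. We show that none is required.

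\section{OEO-based Coherent Ising Machines}\label{sec:cim}

Given a real $n\times n$ coupling matrix $\J$ and a field $\h\in\mathbb{R}^n$, the relaxed problem is to minimise
\begin{equation}
E(\s)=\tfrac12\s^\top\J\s+\h^\top\s
\end{equation}
over the cube $\C=[-\frac12,\frac12]^n$. Let $E^*$ be the minimum and put $\Q=\frac12(\J+\J^\top)$, so that $\nabla E(\s)=\Q\s+\h$. Writing $\gk=\nabla E(\sk)$, the machine proposed in~\cite{pco} iterates
\begin{equation}\label{eq:machine}
\begin{aligned}
\fk&=\alpha\sk-\beta_k(\gk-\nk),\\
\skp&=\cos^2\!\big(\fk-\tfrac{\pi}{4}\one\big)-\tfrac12\one=\tfrac12\sin(2\fk),
\end{aligned}
\end{equation}
where $\beta_k$ is the step-size and $\nk$ is noise. All the results of~\cite{pco} are for $\alpha=1$ and the first-order approximation of the transfer function, that is, for
\begin{equation}\label{eq:iter}
\skp=\sk-\beta_k(\gk-\nk).
\end{equation}
We study the same recursion. The \emph{unmodified} machine, also analysed in~\cite{pco}, has a constant step-size $\beta$ and noise that is not multiplied by $\beta$. It is the special case of Eq.~\eqref{eq:iter} in which $\nk$ is replaced by $\nk/\beta$.

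\section{Main Contributions}\label{sec:contri}

Our contribution is a simpler proof of almost sure convergence, given in Sec.~\ref{sec:dec}. It involves no filtration, conditional expectation, stopping time, maximal inequality or counting of excursions. Apart from independence and elementary moment estimates, it uses one fact from probability, which is an instance of monotone convergence:
\begin{equation}\label{eq:fact}
\sum_k\ex|X_k|<\infty\quad\Longrightarrow\quad\sum_k|X_k|<\infty\ \text{ a.s.}
\end{equation}

The idea comes from a known proof of a Barb\u{a}lat-type lemma in control theory~\cite{tao,fw}. If $u$ is square-integrable on $[0,\infty)$ and $u'$ is bounded, then $(u^3)'=3u^2u'$ is integrable, so $u$ has a limit, which must be zero. We apply this to the norm of the gradient along a random path. Since that norm is unbounded, we replace the cube by $r-\sin r$, which is cubic near zero but has bounded first and second derivatives.

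Several earlier arguments are related. Discrete versions of the lemma appear in~\cite{ais,orabona}. Bottou, Curtis and Nocedal~\cite[Cor.~4.12]{bcn} sum increments to obtain convergence of the gradient in mean square. Davenport, Erd\H{o}s and LeVeque~\cite{del} deduce almost everywhere convergence of slowly varying averages from a weighted sum of second moments. We do not know of an earlier proof for noisy gradient-descent by absolute summability along the path. The descent estimate and the bounds in mean below are standard~\cite{kns,bcn}, and it is known from martingale arguments that a gradient bound is dispensable~\cite{bt,lei}. None of the cited results is used in our proofs.

\section{Preliminary Remarks and Assumptions}\label{sec:pre}

We abbreviate
\begin{equation*}
r_k=\|\gk\|,\quad z_k=\|\nk\|,\quad \delta_k=\ex[E(\sk)-E^*],
\end{equation*}
with Euclidean norms. Let $L$ be the operator norm of $\Q$, and let $\bl\ge0$ be an upper bound on the eigenvalues of $\Q$. The assumptions are:
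\begin{enumerate}
\item[(A1)] The step-sizes $\beta_k>0$ are deterministic. The starting point $\s^{(0)}\in\C$ and the vectors $\nk\sim\mathcal{N}(\boldsymbol{0},\sigma^2\boldsymbol{I})$, $k\ge0$, are independent.
\item[(A2)] For some $\mu>0$ and every $k$, almost surely,
\begin{equation}\label{eq:pl}
0\le 2\mu\,\big(E(\sk)-E^*\big)\le r_k^2 .
\end{equation}
\item[(A3)] For some $c<\infty$ and every $k$, $\ex[r_k^2]\le c^2$.
\end{enumerate}
The two inequalities in (A2) are the non-negativity of the optimality gap and the PL inequality. The proof in~\cite{pco} uses both at every iterate, together with the bound $r_k\le c$, which is stronger than (A3). We assume (A1) and (A2) throughout, and (A3) only for the quantitative estimates. Sec.~\ref{sec:nec} compares these hypotheses with those of~\cite{pco} in detail.

Each iterate is an affine function of $\s^{(0)}$ and the earlier noise. Hence $\gk$ is square-integrable and independent of $\nk$, and $\ex[(\gk)^\top\nk]=0$. Also $\ex[z_k^2]=n\sigma^2$, so $\ex[z_k]\le\sigma\sqrt n$.

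\section{Convergence Analysis}\label{sec:conv}

Since $E$ is quadratic,
\begin{equation*}
E(\s+\vv)\le E(\s)+\nabla E(\s)^\top\vv+\tfrac{\bl}{2}\|\vv\|^2 .
\end{equation*}
Take $\s=\sk$ and $\vv=-\beta_k(\gk-\nk)$. The cross terms have mean zero, so
\begin{equation}\label{eq:step}
\delta_{k+1}\le\delta_k-\beta_k\ex[r_k^2]+\tfrac{\bl}{2}\beta_k^2\big(\ex[r_k^2]+n\sigma^2\big).
\end{equation}
Summing over $k<K$ and using $\delta_K\ge0$ gives
\begin{equation}\label{eq:sum}
\sum_{k<K}\beta_k\ex[r_k^2]\le\delta_0+\frac{\bl}{2}\sum_{k<K}\beta_k^2\big(\ex[r_k^2]+n\sigma^2\big).
\end{equation}
This inequality serves for both kinds of step-size.

\subsection{With a Constant Step-Size}\label{sec:const}

\textbf{Claim 1.} \emph{Assume (A1)--(A3) and $\beta_k=\beta$. For $\epsilon>0$ let $\kappa=\lfloor\delta_0/(2\beta\mu\epsilon)\rfloor$. Then}
\begin{align}
\liminf_{k\to\infty}\delta_k&\le\frac{\bl\beta}{4\mu}(c^2+n\sigma^2),\label{eq:floor}\\
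\min_{0\le k\le\kappa}\delta_k&\le\frac{\bl\beta}{4\mu}(c^2+n\sigma^2)+\epsilon.\label{eq:count}
\end{align}
\emph{For the unmodified machine,}
\begin{equation}\label{eq:unmod}
\liminf_{k\to\infty}\delta_k\le\frac{\bl}{4\mu}\Big(\beta c^2+\frac{n\sigma^2}{\beta}\Big).
\end{equation}

The corresponding bounds in~\cite{pco} have $2\mu$ in place of $4\mu$, with the same $\kappa$.

\emph{Proof.} In Eq.~\eqref{eq:sum}, use $\ex[r_k^2]\ge2\mu\delta_k$ on the left and $\ex[r_k^2]\le c^2$ on the right:
\begin{equation*}
\frac1K\sum_{k<K}\delta_k\le\frac{\delta_0}{2\beta\mu K}+\frac{\bl\beta}{4\mu}(c^2+n\sigma^2).
\end{equation*}
Letting $K\to\infty$ gives Eq.~\eqref{eq:floor}, and $K=\kappa+1$ gives Eq.~\eqref{eq:count}. Replacing $\sigma$ by $\sigma/\beta$ in Eq.~\eqref{eq:floor} gives Eq.~\eqref{eq:unmod}. \hfill$\blacksquare$

\subsection{With Decreasing Step-Sizes}\label{sec:dec}

We come to the main theorem of~\cite{pco}.

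\textbf{Claim 2.} \emph{Assume (A1), (A2) and}
\begin{equation}\label{eq:rm}
\sum_{k}\beta_k=\infty,\qquad\sum_{k}\beta_k^2<\infty .
\end{equation}
\emph{Then $E(\sk)\to E^*$ almost surely.}

\emph{Proof.} We have $\bl\beta_k\le1$ for all but finitely many $k$, so the terms $\frac{\bl}{2}\beta_k^2\ex[r_k^2]$ in Eq.~\eqref{eq:sum} can be absorbed into the left side. This gives
\begin{equation}\label{eq:energy}
\sum_k\beta_k\ex[r_k^2]<\infty .
\end{equation}

Let $\phi(r)=r-\sin r$. This is an increasing homeomorphism of $[0,\infty)$, with $|\phi''|\le1$ and
\begin{equation*}
0\le\phi'(r)=1-\cos r\le\min(r,r^2).
\end{equation*}
As $\gkp-\gk=-\beta_k\Q(\gk-\nk)$, we have $|r_{k+1}-r_k|\le L\beta_k(r_k+z_k)$. By Taylor's theorem,
\begin{align}
&|\phi(r_{k+1})-\phi(r_k)|\notag\\
&\quad\le L\beta_k\,\phi'(r_k)(r_k+z_k)+\tfrac12L^2\beta_k^2(r_k+z_k)^2\notag\\
&\quad\le L\beta_k\,r_k^2(1+z_k)+L^2\beta_k^2(r_k^2+z_k^2).\label{eq:key}
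\end{align}
Since $r_k$ and $z_k$ are independent, the last line has mean $O(\beta_k\ex[r_k^2]+\beta_k^2)$, which is summable by Eqs.~\eqref{eq:rm} and~\eqref{eq:energy}. So by Eq.~\eqref{eq:fact}, almost surely,
\begin{equation*}
\sum_k|\phi(r_{k+1})-\phi(r_k)|<\infty\quad\text{and}\quad\sum_k\beta_kr_k^2<\infty .
\end{equation*}
The first series shows that $\phi(r_k)$, and hence $r_k$, converges. The second shows that the limit is zero, because $\sum_k\beta_k=\infty$. Eq.~\eqref{eq:pl} now gives $E(\sk)\to E^*$. \hfill$\blacksquare$

This is not a martingale argument in disguise. Independence entered only through $\ex[(\gk)^\top\nk]=0$ and $\ex[r_k^2z_k]=O(\ex[r_k^2])$. For a fixed starting point, both also hold when the noise vectors are centred, uniformly bounded and merely uncorrelated, so the same proof covers that case. Such noise may be determined by its own past at most steps, as the Walsh functions are, and then the conditional descent inequality behind the supermartingale proofs is unavailable.

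Finally,~\cite{pco} notes that a rate in mean can be derived, without stating one. It comes from Eq.~\eqref{eq:step} in the usual way. Assume (A3), and put $D=\frac{\bl}{2}(c^2+n\sigma^2)$ and $t_k=\sum_{j<k}\beta_j$. Then
\begin{equation*}
\delta_{k+1}\le(1-2\mu\beta_k)\delta_k+D\beta_k^2\le e^{-2\mu\beta_k}\delta_k+D\beta_k^2,
\end{equation*}
and therefore, for any step-sizes,
\begin{equation}\label{eq:rate}
\delta_K\le\delta_0\,e^{-2\mu t_K}+D\sum_{k<K}\beta_k^2\,e^{-2\mu(t_K-t_{k+1})}.
\end{equation}
For example, let $\beta_k=\beta_0/(k+1)$ and $p=2\mu\beta_0$. Then $t_K-t_j\ge\beta_0\ln\frac{K+1}{j+1}$ for $j\le K$, so
\begin{equation*}
\delta_K\le(K+1)^{-p}\Big(\delta_0+D\beta_0^2\sum_{j=1}^{K}\frac{(j+1)^p}{j^2}\Big).
\end{equation*}
This is $O(K^{-p})$, $O(K^{-1}\log K)$ or $O(K^{-1})$ according as $p<1$, $p=1$ or $p>1$.

\section{Necessity of the Assumptions}\label{sec:nec}

The proofs are complete. We now check that our formulation gives up nothing that is valid in~\cite{pco}.
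\begin{enumerate}
\item \emph{Eq.~\eqref{eq:pl} must hold at the iterates.} In~\cite{pco} the hypotheses are motivated on $\C$ and then applied along Eq.~\eqref{eq:iter}, which can leave $\C$. Imposing them on $\C$ alone is not enough. The function $E(s)=s$ satisfies them on $[-\frac12,\frac12]$ with $\mu=\frac12$ and $c=1$, yet for $\sigma=0$ Eq.~\eqref{eq:rm} gives $E(s^{(k)})\to-\infty$.

\item \emph{The linearisation cannot be dropped.} Take $n=1$, $\alpha=1$ and $E(s)=\frac12s^2-\frac14s$, which satisfies the PL inequality everywhere, and run Eq.~\eqref{eq:machine}. By Eqs.~\eqref{eq:fact} and~\eqref{eq:rm}, $\beta_k\zeta^{(k)}\to0$ almost surely. On such a path, $E(s^{(k)})\to E^*$ would give $s^{(k)}\to\frac14$ and $f^{(k)}\to\frac14$. Then $\frac14=\frac12\sin\frac12$, which is false.

\item \emph{The pathwise gradient bound should be dropped.} If $\sigma>0$, then $\s^{(1)}$ has a positive density on $\mathbb{R}^n$. So $r_1\le c$ forces $\Q=\boldsymbol{0}$, and then (A2) forces $\h=\boldsymbol{0}$. A similar conflict is discussed in~\cite{retro}. Our hypotheses avoid it. For $\sigma>0$, (A2) holds exactly when $\Q$ is positive semidefinite and $\nabla E$ vanishes somewhere in $\C$. Indeed, (A2) gives $E\ge E^*$ on $\mathbb{R}^n$, which implies both properties. Conversely, one may take for $\mu$ the least positive eigenvalue of $\Q$, or any $\mu$ if $\Q=\boldsymbol{0}$.

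For these problems (A3) is automatic when all $\bl\beta_k\le1$. The component $x_k$ of $\gk$ along a unit eigenvector of $\Q$ with eigenvalue $\lambda$ satisfies $\ex[x_{k+1}^2]=(1-a)^2\ex[x_k^2]+a^2\sigma^2$, where $a=\lambda\beta_k\in[0,1]$. By induction $\ex[x_k^2]\le\max(\ex[x_0^2],\sigma^2)$. Thus (A3) holds with $c^2=c_0^2+n\sigma^2$, where $c_0=\max_{\C}\|\nabla E\|$. Since $c^2+n\sigma^2\le2(c_0^2+n\sigma^2)$, Claim~1 then yields the bounds of~\cite{pco} with $c_0$ as the gradient bound.

\item \emph{The constant $\bl$ must come from $\Q$.} In~\cite{pco} the smoothness constant is identified with the top eigenvalue of $\J$. This is correct for symmetric $\J$, but not in general. Let $n=3$, $\h=\boldsymbol{0}$, and let $\J$ be upper triangular with $1$ on the diagonal and $2$ above it. Then $\Q=\one\one^\top$, and we may take $\mu=3$ and $c^2=\frac{27}{4}$. With $\sigma=0$, $\beta=\frac23$ and $\s^{(0)}=\frac12\one$, the iterates alternate between $\pm\frac12\one$, so $\delta_k=\frac98$. The bound of~\cite{pco} with the eigenvalue $1$ of $\J$ would be $\frac34$. With $\bl=3$, Eq.~\eqref{eq:floor} is an equality.
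\end{enumerate}

\section{Conclusion and Outlook}\label{sec:conclusion}

Almost sure convergence of the linearised OEO-based CIM follows from a telescoping sum and the Taylor estimate in Eq.~\eqref{eq:key}. The proof that $r_k\to0$ used only a lower bound on $E$ and the Lipschitz continuity of $\nabla E$, so it applies to any objective with these two properties. As in~\cite{pco}, the results concern the linearised dynamics and the relaxed problem. By the second item of Sec.~\ref{sec:nec}, a guarantee for the exact transfer function would need a different feedback rule or a different notion of optimality.

\begin{thebibliography}{99}

\bibitem{bohm} F.~B\"ohm, G.~Verschaffelt, and G.~Van der Sande, ``A poor man's coherent Ising machine based on opto-electronic feedback systems for solving optimization problems,'' \emph{Nat. Commun.}, vol.~10, 3538, 2019.

\bibitem{pco} S.~Pramanik, S.~Chatterjee, and H.~Oza, ``Convergence analysis of opto-electronic oscillator based coherent Ising machines,'' arXiv:2312.04290, 2023.

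\bibitem{kns} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016.

\bibitem{rs} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{weissmann} S.~Weissmann, S.~Klein, W.~Azizian, and L.~D\"oring, ``Almost sure convergence rates of stochastic gradient methods under gradient domination,'' arXiv:2405.13592, 2024.

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp.~627--642, 2000.

\bibitem{orabona} F.~Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, parameterfree.com, 2020.

\bibitem{lm} X.~Li and A.~Milzarek, ``A unified convergence theorem for stochastic optimization methods,'' in \emph{Proc. NeurIPS}, 2022, arXiv:2206.03907.

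\bibitem{npp} M.~Neri, N.~Pischke, and T.~Powell, ``An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation,'' arXiv:2504.12922, version of May 2026.

\bibitem{tao} G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{fw} B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \emph{Amer. Math. Monthly}, vol.~123, 2016, arXiv:1411.1611.

\bibitem{ais} Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol.~81, pp.~23--35, 1998.

\bibitem{bcn} L.~Bottou, F.~E. Curtis, and J.~Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Rev.}, vol.~60, no.~2, pp.~223--311, 2018.

\bibitem{del} H.~Davenport, P.~Erd\H{o}s, and W.~J. LeVeque, ``On Weyl's criterion for uniform distribution,'' \emph{Michigan Math. J.}, vol.~10, pp.~311--314, 1963.

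\bibitem{lei} Y.~Lei, T.~Hu, G.~Li, and K.~Tang, ``Stochastic gradient descent for nonconvex learning without bounded gradient assumptions,'' arXiv:1902.00908, 2019.

\bibitem{retro} H.~Karimi, J.~Nutini, and M.~Schmidt, ``The Polyak-{\L}ojasiewicz paper: A 10-year retrospective,'' arXiv:2611.17745, 2026.

\end{thebibliography}

\end{document}
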